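\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bh}{\mathcal{B}_h}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\HH}[1]{$(\mathcal{H}.#1)$}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of controllability]
{A short proof of a controllability theorem for fractional neutral
equations driven by fractional Brownian motion with infinite delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of Lakhel's controllability theorem for fractional
neutral equations with infinite delay and additive fractional noise. The
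theorem assumes a compact analytic semigroup, a right invertible
controllability operator, a Carath\'eodory drift, a Lipschitz neutral term and
a smallness condition. Initial histories are continuous, and controls need not
be adapted. We subtract a controlled trajectory of the linear equation and are
left with a deterministic fixed-point problem. As in the original proof, the
bound on the right inverse is taken pointwise in time. An example shows that
the theorem is false for short horizons if this bound is read as an $L^2$ bound.

\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 34K37, 60G22, 60H20.

\section{Introduction}

Fractional Brownian motion (fBm) with Hurst index $H>\frac12$ is the standard
Gaussian model of noise with long memory \cite{BHOZ}. Memory can also enter an
equation through a fractional time derivative or through a delay. Lakhel
\cite{L} combined the three effects and asked whether a control $u$ can bring
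the state of
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&d\big[J^{1-\alpha}_t\big(x(t)-g(t,x_t)-\varphi(0)+g(0,\varphi)\big)\big]\\
&\qquad=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),&&t\in[0,T],\\
&x(t)=\varphi(t),&&t\le0,
\end{aligned}
\right.
\end{equation}
to a given value at time $T$. Here $\alpha,H\in(\frac12,1)$, the operator $A$
generates an analytic semigroup on a Hilbert space $X$, and $B:U\to X$ is
bounded. The history $x_t=x(t+\cdot)$ lies in a phase space $\Bh$, and
$f,g:[0,T]\times\Bh\to X$.

For delay equations driven by fBm we refer to Caraballo et al.\ \cite{CGT}, and
for mild solutions of fractional neutral equations to Zhou and Jiao \cite{ZJ}.
Dauer \cite{D} used a fixed-point argument to pass from a controllable linear
system to its nonlinear perturbations; see also the survey \cite{BD}. Quinn and
Carmichael \cite{QC} built the control from a pseudo-inverse of the
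controllability operator. Following this method, Lakhel
\cite[Theorem 3.6]{L} obtained controllability of \eqref{eq} under the
hypotheses \HH1--\HH6 of Section 3. He applies Krasnoselskii's theorem in a
space of stochastic processes. This takes a six-term mean-square estimate for
an invariant ball, another for the control, a third for equicontinuity, and a
two-parameter truncation for compactness.

We use the same fixed-point theorem and dispense with these computations, for
three reasons.
\begin{itemize}
\item Once a trajectory of the linear equation \emph{that already reaches the
target} is subtracted, the unknown is a deterministic function. The fixed-point
argument contains no stochastic estimate.
\item The control then acts through one bounded linear projection. It needs no
growth, continuity or compactness estimate of its own.
\item The hypotheses force $\dim X<\infty$. Compactness therefore follows from
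one kernel estimate, which also gives continuity of the sample paths.
\end{itemize}
The last fact about the dimension is a known obstruction, due to Triggiani
\cite{T}; see Ntouyas and O'Regan \cite{NO} and, for fractional systems, Pierri
et al.\ \cite{POP}. We reprove it and use it as a tool. Subtracting the
stochastic convolution is a standard device for additive noise \cite{DZ}. What
we add is the resulting short proof, a weaker smallness condition \eqref{nu},
and an example which settles how the bound on the inverse of the
controllability operator in \cite{L} must be read. No lemma of \cite{L} is used.

Section 2 fixes the notation. Section 3 proves the theorem, and then extends it
to coefficients evaluated path by path. Section 4 contains the example.

\section{Preliminaries}

Throughout, $(\Omega,\mathcal F,\PP)$ is a complete probability space,
$X\ne\{0\}$, $Y$ and $U$ are real separable Hilbert spaces, and $C$ is a
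constant whose value may change.

Let $B^H=\sum_n\sqrt{\lambda_n}\,\beta_n^He_n$, where $(e_n)$ is an orthonormal
basis of $Y$, the $\lambda_n\ge0$ are summable, and the $\beta^H_n$ are
independent scalar fBms. The space $\mathcal L_2^0$ of operators from $Y$ to $X$
carries the norm $\|\psi\|^2_{\mathcal L_2^0}=\sum_n\lambda_n\|\psi e_n\|^2$.
The Wiener integral of a scalar function $\psi\in L^2(0,T)$ against $\beta_n^H$
is centered Gaussian with variance (see \cite{BHOZ})
\[
H(2H-1)\int_0^T\!\!\int_0^T\psi(s)\psi(r)|s-r|^{2H-2}\,ds\,dr .
\]
Use $2\psi(s)\psi(r)\le\psi(s)^2+\psi(r)^2$ and sum over coordinates. For
deterministic $\psi:[0,T]\to\mathcal L^0_2$ this gives
\begin{equation}\label{wiener}
\E\Big\|\int_0^T\psi\,dB^H\Big\|^2\le C\int_0^T\|\psi(s)\|^2_{\mathcal L_2^0}\,ds .
\end{equation}

Write $|\xi|_2=(\E\|\xi\|^2)^{1/2}$. Fix a continuous $h\ge0$ on $(-\infty,0]$
with $l=\int_{-\infty}^0h\in(0,\infty)$. The phase space $\Bh$ consists of the
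$X$-valued processes $\psi$ on $(-\infty,0]$ such that $|\psi(\cdot)|_2$ is
measurable and locally bounded, and
\[
\|\psi\|_{\Bh}=\int_{-\infty}^0h(s)\sup_{s\le\theta\le0}|\psi(\theta)|_2\,ds<\infty .
\]
As in \cite{L}, we work with processes that are continuous on all of
$(-\infty,T]$. Accordingly, an \emph{initial history} is a mean-square
continuous $\varphi\in\Bh$.

\begin{lemma}\label{phase}
Let $y$ be mean-square continuous on $(-\infty,T]$, with $y_0\in\Bh$. Then
$t\mapsto y_t$ is continuous from $[0,T]$ to $\Bh$, and
$\|y_t\|_{\Bh}\le\|y_0\|_{\Bh}+l\sup_{[0,T]}|y|_2$.
\end{lemma}

\begin{proof}
For $s\le0$ we have
$\sup_{[s,0]}|y_t|_2\le\sup_{[s,0]}|y|_2+\sup_{[0,T]}|y|_2$. Integration against
$h$ gives the bound. Since $y$ is uniformly continuous on each $[s,T]$, the same
inequality and dominated convergence give the continuity.
\end{proof}

The Riemann--Liouville integral is
$J_t^\alpha w=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}w(s)\,ds$. The analytic
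semigroup $S(t)$ generated by $A$ is assumed bounded, and $A$ boundedly
invertible. The powers $(-A)^r$ are then defined, and
$\|(-A)^rS(t)\|\le M_rt^{-r}$ for $0<r\le1$ and $t>0$ \cite[Section 2.6]{P}.

\section{Controllability Result}

Let $\eta_\alpha$ be the Wright probability density on $(0,\infty)$. We only need
its moments \cite{MMP},
\begin{equation}\label{mom}
\int_0^\infty\theta^r\eta_\alpha(\theta)\,d\theta
=\frac{\Gamma(1+r)}{\Gamma(1+\alpha r)},\qquad r\ge0 .
\end{equation}
Set
\[
T_\alpha(t)=\int_0^\infty\eta_\alpha(\theta)S(t^\alpha\theta)\,d\theta,\qquad
S_\alpha(t)=\alpha\int_0^\infty\theta\eta_\alpha(\theta)S(t^\alpha\theta)\,d\theta .
\]
Put $k(t)=t^{\alpha-1}S_\alpha(t)$ for $t>0$, and $k(t)=0$ for $t\le0$. Taking
norms under the integral and using \eqref{mom} with $r=1$ and
$r=\beta\in(0,1)$, we get
\begin{equation}\label{k}
\|k(t)\|\le\frac{M}{\Gamma(\alpha)}t^{\alpha-1},\qquad
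\|(-A)^{1-\beta}k(t)\|\le
\frac{\alpha M_{1-\beta}\Gamma(1+\beta)}{\Gamma(1+\alpha\beta)}t^{\alpha\beta-1}
\end{equation}
for $t>0$, where $M$ is a bound for $\|S(\cdot)\|$. Finally, let
\[
(Kw)(t)=\int_0^tk(t-s)w(s)\,ds,\qquad Z(t)=\int_0^tk(t-s)\sigma(s)\,dB^H(s).
\]

\begin{definition}
A \emph{mild solution} of \eqref{eq} is a process $x$ that equals $\varphi$ on
$(-\infty,0]$, has continuous paths on $[0,T]$, and for each $t\in[0,T]$
satisfies almost surely, with convergent integrals,
\begin{equation}\label{mild}
\begin{aligned}
x(t)={}&T_\alpha(t)\big(\varphi(0)-g(0,\varphi)\big)+g(t,x_t)
+\int_0^tAk(t-s)g(s,x_s)\,ds\\
&+\int_0^tk(t-s)\big(f(s,x_s)+Bu(s)\big)\,ds+Z(t).
\end{aligned}
\end{equation}
\end{definition}

\begin{definition}
System \eqref{eq} is \emph{controllable} on $(-\infty,T]$ if, for every initial
history $\varphi$ and every target $x^*\in L^2(\Omega,X)$, some control
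$u\in L^2(\Omega,L^2([0,T],U))$ admits a mild solution with $x(T)=x^*$. As in
\cite{L}, the control need not be adapted.
\end{definition}

We use the classical form of Krasnoselskii's theorem.

\begin{theorem}[{\cite[Theorem 4.4.1]{S}}]\label{kras}
Let $V$ be a nonempty closed convex subset of a Banach space, and let
$\Pi_1,\Pi_2$ map $V$ into that space. Suppose that $\Pi_1$ is a contraction,
that $\Pi_2$ is continuous with relatively compact range, and that
$\Pi_1V+\Pi_2V\subset V$. Then $\Pi_1+\Pi_2$ has a fixed point.
\end{theorem}

The hypotheses are numbered as in \cite{L}.

\begin{itemize}
\item[\HH1] $S(t)$ is compact for $t>0$, and $\|S(t)\|\le M$ for $t\ge0$.

\item[\HH2] $f(t,\psi)$ is measurable in $t$. For a.e.\ $t$ it is continuous in
$\psi$ and satisfies
\[
\|f(t,\psi)\|^2\le p(t)\,\vartheta(\|\psi\|_{\Bh}^2),\qquad\psi\in\Bh .
\]
Here $0\le p\in L^1(0,T)$, the function $\vartheta$ is positive, continuous and
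nondecreasing, and $\gamma=\liminf_{r\to\infty}\vartheta(r)/r<\infty$.

\item[\HH3] $g$ is continuous. For some $\beta\in(0,1)$ with
$\alpha\beta>\frac12$ it takes values in $D((-A)^\beta)$, and for a.e.\ $t$ and
all $\psi,\psi'\in\Bh$,
\begin{align*}
\|(-A)^\beta(g(t,\psi)-g(t,\psi'))\|^2&\le M_g\|\psi-\psi'\|^2_{\Bh},\\
\|(-A)^\beta g(t,\psi)\|^2&\le M_g(1+\|\psi\|_{\Bh}^2).
\end{align*}

\item[\HH4] $\sigma\in L^{2m}([0,T],\mathcal L_2^0)$ for some
$m>\frac1{2\alpha-1}$.

\item[\HH5] The operator $Wu=(KBu)(T)$ has a bounded linear right inverse
$W^{-1}:X\to L^2([0,T],U)$.

\item[\HH6] We have $\|B\|^2\le M_b$ and $\|(W^{-1}v)(t)\|^2\le M_w\|v\|^2$ for
$v\in X$ and a.e.\ $t$, and
\begin{equation}\label{small}
24\,l^2(1+6\kappa)(C_g+C_f)<1,
\end{equation}
where
\begin{gather*}
\kappa=\frac{M^2M_bM_wT^{2\alpha}}{(2\alpha-1)\Gamma^2(\alpha)},\qquad
C_f=\frac{\gamma M^2T}{\Gamma^2(\alpha)}\int_0^T(T-s)^{2\alpha-2}p(s)\,ds,\\
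C_g=(c_1^2+c_2^2)M_g,\quad c_1=\|(-A)^{-\beta}\|,\quad
c_2=\frac{\alpha M_{1-\beta}\Gamma(1+\beta)T^{\alpha\beta}}
{\Gamma(1+\alpha\beta)\sqrt{2\alpha\beta-1}} .
\end{gather*}
\end{itemize}

Inequality \eqref{small} is \cite[(3.3)]{L} in factored form. The bound on
$W^{-1}$ is written there as $\|W^{-1}\|^2\le M_w$, and it is used in
\cite[(3.15), (3.17)]{L} in the pointwise sense stated above. Remark \ref{L2}
and Section 4 deal with the $L^2$ operator norm.

Let $\Cz$ be the Banach space of \emph{deterministic} continuous functions
$z:[0,T]\to X$ with $z(0)=0$, under the supremum norm. Its elements are extended
by zero to $t<0$. One lemma contains all we need about the linear equation.

\begin{lemma}\label{lin}
Assume \HH1, \HH4 and \HH5. Then
\begin{itemize}
\item[(i)] $\dim X<\infty$;
\item[(ii)] $K$ is a compact operator from $L^2([0,T],X)$ to $\Cz$;
\item[(iii)] $Z$ has a continuous version, and $\E\sup_{[0,T]}\|Z\|^2<\infty$.
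\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $(v_n)$ is an infinite orthonormal sequence in $X$. By
compactness, $S(t)^*v_n\to0$ for each $t>0$, so $k(t)^*v_n\to0$ by dominated
convergence. Since $\|k\|\in L^2(0,T)$ by \eqref{k}, dominated convergence
gives the contradiction
\[
1=\langle WW^{-1}v_n,v_n\rangle
\le C\Big(\int_0^T\|k(t)^*v_n\|^2dt\Big)^{1/2}\longrightarrow0 .
\]

(ii) Now $A$ is a matrix. Expanding $S(t)=e^{tA}$ and using \eqref{mom}, we get
\begin{equation}\label{series}
k(t)=t^{\alpha-1}\sum_{n\ge0}\frac{(t^\alpha A)^n}{\Gamma(\alpha n+\alpha)},\qquad t>0,
\end{equation}
so $\|k'(t)\|\le Ct^{\alpha-2}$ on $(0,T]$. Define $q>2$ by
$\frac2q+\frac1m=1$. Then $\zeta=\alpha-1+\frac1q$ is positive by \HH4. For
$0\le t<t+\delta\le T$, we separate $t-s\le\delta$ from $t-s>\delta$ and obtain
\begin{equation}\label{mod}
\begin{aligned}
\int_0^T\|k(t+\delta-s)-k(t-s)\|^q\,ds
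&\le C\int_0^{2\delta}r^{(\alpha-1)q}dr+C\delta^q\int_\delta^\infty r^{(\alpha-2)q}dr\\
&\le C\delta^{\zeta q}.
\end{aligned}
\end{equation}
By H\"older's inequality,
$\|Kw(t+\delta)-Kw(t)\|\le C\delta^\zeta\|w\|_{L^2}$. Since $Kw(0)=0$, the
Arzel\`a--Ascoli theorem gives (ii).

(iii) By \eqref{wiener}, \eqref{mod} and H\"older's inequality, $Z$ is well
defined and $\E\|Z(t+\delta)-Z(t)\|^2\le C\delta^{2\zeta}$. The increments are
Gaussian, so their $n$th moments are $O(\delta^{n\zeta})$. Kolmogorov's
criterion with $n>1/\zeta$ gives (iii).
\end{proof}

In particular, all powers of $-A$ are bounded, and $T_\alpha$ is a continuous
matrix function with $T_\alpha(0)=I$. By continuity, the inequalities in \HH3
hold for every $t$. The matrix function
\[
L(t)v=(KBW^{-1}v)(t)
\]
is continuous, with $L(0)=0$ and $L(T)=I$. Put
\[
\Lambda=\max_{0\le t\le T}\|L(t)\|\ge1,\qquad
\mu=\sup_{0\le t\le T}\int_0^t\|k(t-s)\|\sqrt{p(s)}\,ds .
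\]
The number $\mu$ is finite because $\|k\|$ and $\sqrt p$ lie in $L^2(0,T)$.

\begin{theorem}\label{main}
Under \HH1--\HH6, system \eqref{eq} is controllable on $(-\infty,T]$. This
remains true if \HH6 is replaced by the weaker condition
\begin{equation}\label{nu}
\nu:=(1+\Lambda)\,l\,\big((c_1+c_2)\sqrt{M_g}+\mu\sqrt\gamma\big)<1 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \emph{Reduction to a deterministic equation.}
Let $\xi=x^*-T_\alpha(T)\varphi(0)-Z(T)$. Define $y=\varphi$ on $(-\infty,0]$ and
\[
y(t)=T_\alpha(t)\varphi(0)+Z(t)+L(t)\xi,\qquad 0\le t\le T .
\]
Then $y(T)=x^*$, the process $y$ is mean-square continuous, and its paths are
continuous on $[0,T]$. Let $\rho=\max_{0\le t\le T}\|y_t\|_{\Bh}$. For $z\in\Cz$,
Lemma \ref{phase} shows that $t\mapsto y_t+z_t$ is continuous and that
$\|z_t\|_{\Bh}\le l\|z\|$. Since $f$ and $g$ take values in $X$,
\[
(Gz)(t)=g(t,y_t+z_t),\qquad (Fz)(t)=f(t,y_t+z_t)
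\]
are deterministic functions. The first is continuous. The second is measurable,
and
\begin{equation}\label{F}
\|(Fz)(t)\|^2\le p(t)\,\vartheta\big((\rho+lr)^2\big)
\quad\text{a.e., whenever }\|z\|\le r .
\end{equation}
We can therefore define maps of $\Cz$ into itself by
\[
N_1z=Gz-T_\alpha(\cdot)g(0,\varphi)+KAGz,\qquad N_2z=KFz,\qquad
Pw=w-L(\cdot)w(T),
\]
and we put $N=N_1+N_2$. The map $P$ is linear, $\|P\|\le1+\Lambda$, and
$(Pw)(T)=0$.

It suffices to solve $z=PNz$. Indeed, given a solution, set
\begin{equation}\label{xu}
x=y+z,\qquad u=W^{-1}\big(\xi-(Nz)(T)\big).
\end{equation}
Then $u$ is square integrable, and the right-hand side of \eqref{mild} is
\[
T_\alpha(\cdot)\varphi(0)+Z+Nz+L(\cdot)\big(\xi-(Nz)(T)\big)=y+PNz=x .
\]
Thus $x$ is a mild solution, and $x(T)=y(T)=x^*$.

\smallskip
\noindent\textbf{Step 2.} \emph{If $\nu<1$, then $PN$ has a fixed point.}
Write $g=(-A)^{-\beta}(-A)^\beta g$ and
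$kAg=-(-A)^{1-\beta}k\,(-A)^\beta g$. By \eqref{k} and
$\alpha\beta\ge\sqrt{2\alpha\beta-1}$, we have
$\int_0^T\|(-A)^{1-\beta}k\|\le c_2$. Hence $N_1$ is Lipschitz with constant
$a=l(c_1+c_2)\sqrt{M_g}$. As $(1+\Lambda)a\le\nu$, the map $PN_1$ is a
contraction.

By \eqref{F} and dominated convergence, $F:\Cz\to L^2([0,T],X)$ is continuous
and bounded on balls. Since $K$ is compact, $PN_2=PKF$ is continuous and maps
balls to relatively compact sets.

For $\|z\|,\|z'\|\le r$, we have
\[
\|PN_1z+PN_2z'\|\le(1+\Lambda)
\Big(\|N_1(0)\|+ar+\mu\sqrt{\vartheta\big((\rho+lr)^2\big)}\Big).
\]
The right-hand side, divided by $r$, has lower limit $\nu<1$ as $r\to\infty$.
So it is at most $r$ for some $r$, and Theorem \ref{kras} applies on the closed
ball of that radius.

\smallskip
\noindent\textbf{Step 3.} \emph{\HH6 implies $\nu<1$.}
By \eqref{k}, the Cauchy--Schwarz inequality and
$T^{2\alpha-2}\le(T-s)^{2\alpha-2}$,
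\[
\gamma\mu^2\le\frac{\gamma M^2T^{2\alpha-1}}{(2\alpha-1)\Gamma^2(\alpha)}
\int_0^Tp(s)\,ds\le\frac{C_f}{2\alpha-1}.
\]
Since $1+\Lambda\le2\Lambda$ and $2\alpha-1<1$, it follows from \eqref{small}
that
\begin{equation}\label{last}
\nu^2\le12\Lambda^2l^2(C_g+\gamma\mu^2)
\le\frac{12\Lambda^2l^2(C_g+C_f)}{2\alpha-1}
<\frac{\Lambda^2}{12(2\alpha-1)\kappa}.
\end{equation}
Finally,
$\Lambda^2\le M_bM_w\big(\int_0^T\|k\|\big)^2
\le(2\alpha-1)\kappa/\alpha^2\le4(2\alpha-1)\kappa$. Hence $\nu^2<\frac13$.
\end{proof}

This completes the proof of the theorem of \cite{L}. The rest of the paper
concerns other ways of reading its hypotheses.

\begin{remark}\label{L2}
Condition \eqref{nu} requires no pointwise bound on $W^{-1}$. If we only know
that $\|W^{-1}v\|_{L^2}^2\le M_w\|v\|^2$, then the Cauchy--Schwarz inequality
gives $\Lambda^2\le\kappa/T$. By \eqref{last}, inequality \eqref{small} then
still implies controllability whenever $12(2\alpha-1)T\ge1$. Section 4 shows
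that some restriction on $T$ is necessary.
\end{remark}

So far $f$ and $g$ have been maps from $[0,T]\times\Bh$ to $X$, as in the
statement of \cite{L}. In applications they are often evaluated along each
sample path instead. The same proof covers this case, with a measurable
selection added. (L\"u and Wang \cite{LW} also select samplewise controls
measurably, for linear equations with Wiener noise.) Let $\Bh^0$ be the space of
deterministic continuous elements of $\Bh$. It is separable, because the
piecewise linear functions that are constant near $-\infty$ are dense.

\begin{proposition}\label{path}
Assume \HH1--\HH5, with $\Bh^0$ in place of $\Bh$, and either \HH6 or
\eqref{nu}. The maps $f,g$ may also depend measurably on $\omega$, provided
$p$, $\vartheta$ and $M_g$ do not. Let $\varphi$ be a process with paths in
$\Bh^0$, and let $x^*$ be a random vector. Then some measurable
$u:\Omega\to L^2([0,T],U)$ admits a process $x$ that solves \eqref{mild} path by
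path and satisfies $x(T)=x^*$.

If moreover $\vartheta(r)/r\to\gamma$, and $\|x^*\|$ and
$\omega\mapsto\|\varphi(\omega)\|_{\Bh}$ are square integrable, then so are
$\|u\|_{L^2}$ and $\sup_{[0,T]}\|x\|$.
\end{proposition}

\begin{proof}
For almost every $\omega$, the proof of Theorem \ref{main} applies to the
deterministic path $y(\omega)$ and gives a solution of $z=PN^\omega z$ in $\Cz$.
Since $\Bh^0$ is separable, $\omega\mapsto y_t(\omega)$ is measurable. Thus
$\|z-PN^\omega z\|$ is measurable in $\omega$ and continuous in $z$, hence
jointly measurable. The von Neumann--Aumann theorem \cite[Theorem III.22]{CV}
states that a measurable subset of the product of a complete probability space
and a Polish space has a measurable selection if its sections are nonempty. We
can therefore choose $z(\omega)$ measurably and define $x,u$ by \eqref{xu}.

If $\vartheta(r)/r\to\gamma$, choose $\gamma'>\gamma$ such that the
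corresponding value $\nu'$ in \eqref{nu} is less than $1$. Then
$\vartheta(r)\le C+\gamma'r$, and $\|N_1^\omega(0)\|\le C(1+\rho(\omega))$ by
\HH3. The last estimate of Step 2, with $r=\|z\|$, gives
$(1-\nu')\|z\|\le C(1+\rho)$. Both $\rho$ and $\xi$ are square integrable, by
Lemmas \ref{phase} and \ref{lin}(iii) and the bound
$l\|\varphi(\omega)(0)\|\le\|\varphi(\omega)\|_{\Bh}$. The second assertion now
follows from \eqref{xu}, since $\|Nz\|\le C(1+\rho+\|z\|)$.
\end{proof}

\begin{remark}
The assumption $\vartheta(r)/r\to\gamma$ can be dropped if $f$ does not depend
on $\omega$ and its growth bound holds in mean square, that is,
$\E\|f(t,\psi)\|^2\le p(t)\vartheta(\|\psi\|^2_{\Bh})$ for random $\psi$. Fix
$r_0>0$. Given $\psi\in\Bh^0$ with $\|\psi\|_{\Bh}^2>r_0$, apply this bound to
$\mathbf 1_E\psi$, where $E$ is an event of probability
$r_0/\|\psi\|^2_{\Bh}$. It shows that $\vartheta$ may be replaced by the affine
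function $\vartheta(r_0)(1+r/r_0)$, whose slope can be taken arbitrarily close
to $\gamma$.
\end{remark}

\section{Example}

By Lemma \ref{lin}(i), an example must be finite dimensional. In particular, the
heat equation of \cite[Section 4]{L} does not satisfy \HH5. We give a planar
system which satisfies \HH1--\HH5 and \eqref{small}, with $M_w$ the squared norm
of $W^{-1}:X\to L^2([0,T],U)$, and which is not controllable.

Fix $\alpha,\beta<1$ with $\alpha\beta>\frac12$, and let $0<\varepsilon<1$. Take
$X=\R^2$, $U=\R$, $h(s)=e^s$, $f=0$ and $\sigma=0$. With
$D(v^{(1)},v^{(2)})=(0,v^{(1)})$, let
\[
A=-T^{-\alpha}(I-\varepsilon D),\qquad Bu=(u,0),\qquad
g(t,\psi)=\varepsilon D\,\E\psi(0).
\]
Since $D^2=0$, we have $(-A)^r=T^{-\alpha r}(I-r\varepsilon D)$ and
$S(t)=e^{-\tau}(I+\varepsilon\tau D)$, where $\tau=t/T^\alpha$. Thus $l=1$ and
$c_1\le2T^{\alpha\beta}$. We may take $M=M_b=1$, $C_f=0$,
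$M_g=\varepsilon^2T^{-2\alpha\beta}$, and $M_{1-\beta}$ independent of
$\varepsilon$ and $T$. Hence $C_g\le C\varepsilon^2$ uniformly in $T$. Fix
$\varepsilon$ so that $48C_g<1$ for every $T$.

Write $W_T$ for $W$. By \eqref{series}, a vector orthogonal to the range of
$W_1$ is orthogonal to the ranges of $B$ and $AB$, that is, to $(1,0)$ and
$(-1,\varepsilon)$. So $W_1$ is onto and has a bounded right inverse. Also by
\eqref{series}, $W_Tu=T^\alpha W_1(u(T\,\cdot))$. Therefore $W_T$ has a right
inverse with squared norm $M_w=T^{1-2\alpha}\|W_1^{-1}\|^2$. With this value,
$\kappa$ is proportional to $T$, and \eqref{small} holds for small $T$.

Now let $x$ be a mild solution for any control. From \eqref{series} we have
$Kw=J^\alpha(AKw+w)$, so \eqref{mild} with $\varphi=0$ gives
\[
x(t)-g(t,x_t)=J^\alpha_t(Ax+Bu).
\]
Take the expectation of the second coordinate. The function
$d=\E(x^{(2)}-\varepsilon x^{(1)})$, which is bounded on $[0,T]$ because
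$x_T\in\Bh$, satisfies $d=-T^{-\alpha}J^\alpha d$. Iterating gives
$|d|\le\sup|d|/\Gamma(n\alpha+1)$ for every $n$, so $d=0$. Hence the target
$(0,1)$ cannot be reached from $\varphi=0$.

\end{document}
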